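# The Price of Truncation in Sparse Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tensor truncated power (TTP) method of Sun, Lu, Liu and Cheng keeps only the $s$ largest entries of each power iterate. Near the truth, this improves the statistical rate. We show that far from the truth it is harmful. Consider a $d\times d\times d$ tensor with one flat $s$-sparse component of weight $w$ in standard Gaussian noise. Started from independent random vectors, TTP has the threshold $w_*=\min\{s^{5/2},d^{3/2}/\sqrt s\}$, up to a factor $d^{o(1)}$. Below it, even $\exp(d^c)$ restarts of $d^c$ iterations fail. This threshold exceeds that of untruncated power iteration whenever $d^{2/5}\ll s\ll d$. A loss remains however the truncated steps are combined. Every adaptive algorithm built from them needs $\widetilde\Omega(\min\{s,d/s\}\,d^2/w^2)$ steps, whereas $\widetilde O(1+d^2/w^2)$ untruncated steps suffice once $w\gtrsim\sqrt{sd}$. This lower bound is unconditional, and it allows unlimited computation, exact arithmetic and reuse of the same noise.

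## 1 Introduction

Power iteration is a standard way to extract a component from a noisy tensor. When the component is sparse, it is natural to keep only the largest entries of each iterate, as Yuan and Zhang (2013) did for matrices. Sun et al. (2017) introduced the tensor version, TTP, and bounded its error by a sparse spectral norm of the noise. Their guarantee begins inside a basin of attraction, and they propose two ways to reach it. For a sparse SVD initialization, they state a global theorem in which the number of restarts does not depend on the dimension. For a random initialization, which they use in simulations, they leave the analysis open.

In this paper, we ask how far the local guarantee can be extended to a global one. We study a component of weight $w$ whose factors have $k$ nonzero entries of equal size, observed in standard Gaussian noise. With truncation level $s\ge k$, we prove that TTP from independent random vectors fails below

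$$
w_*=\min\Big\{\underbrace{k^{3/2}s}_{ks\le d},\ \underbrace{d^{3/2}/\sqrt s}_{ks\ge d}\Big\}. \tag{1.1}
$$

For $s=k$, we also prove that it succeeds above $w_*$. Table 1 compares this with known thresholds. It is not monotone in the sparsity, and at $k=\sqrt d$ it reaches $d^{5/4}$.

Table 1: Signal levels when $s=k$, ignoring factors $d^{o(1)}$.

| Setting | Weight $w$ |
|---|---|
| TTP inside the basin of attraction | $k^{1/2}$ |
| Noise condition of the global theorem of Sun et al. | $k$ |
| Best known polynomial-time algorithms | $\min\{k^{3/2},d^{3/4}\}$ |
| Untruncated power iteration, random start | $d$ |
| **TTP, random start (this paper)** | $\min\{k^{5/2},d^{3/2}/\sqrt k\}$ |

The reason is that, far from the truth, the noise decides which entries survive. Truncation then keeps only a fraction $s/d$ of the signal coordinates. After normalization, it has reduced the gain of the step by about $\sqrt{s/d}$.

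Our second result shows that no way of combining truncated steps avoids such a loss. After $Q$ steps, any adaptive algorithm has expected squared correlation with the truth at most

$$
\widetilde O\Big(\frac{Qw^2}{d^2}\Big(\frac1k+\frac sd\Big)\Big)+\frac2d. \tag{1.2}
$$

The difficulty is that all steps share one noise tensor, and that a discarded entry still reveals that it was small. We replace truncation by a randomized rule which reveals slightly more but depends smoothly on the data. An exact formula for the likelihood ratio and a sign symmetry then give (1.2). A third result treats algorithms that see the entire contraction and sparsify it in any way they like.

### 1.1 Comparison with Related Work

For a symmetric spike, Richard and Montanari (2014) predicted the threshold $d$ for untruncated power iteration. Huang et al. (2022) and Wu and Zhou (2024) established it, up to small factors and for a limited number of iterations. Our analysis of TTP uses their Gaussian conditioning approach, which is familiar from Bayati and Montanari (2011). Truncation is discontinuous, so we also need entrywise control of the dependence on earlier iterates.

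The closest lower bound is due to Chen, Sheehan and Zadik (2024). For a symmetric nonnegative spike, they find a bottleneck for low-temperature local Markov chains below $\min\{k^{5/2},d^2/k^{3/2}\}$. The exponent $5/2$ therefore appears already in their work. Their argument uses the stationary measure of the chain and does not apply to TTP, which can replace its whole support in one step.

The polynomial-time threshold in Table 1 is studied by Luo and Zhang (2022) and Choo and d'Orsi (2021). Lovig et al. (2025) reach it by local search, using very sparse starts when $k\le\sqrt d$ and randomized acceptance thresholds for larger $k$. Kumar et al. (2026) restart the matrix truncated power method from coordinate vectors. Proposition 3.6(a) uses the same idea of a very sparse start.

Query lower bounds with untruncated answers are known for PCA (Simchowitz et al., 2018), for planted structures (Rashtchian et al., 2021), and for dense tensor PCA (arXiv:2612.43030). We follow this literature in comparing the observations with those from pure noise. No bound for untruncated answers can give (1.2) in general, because Proposition 3.6(b) beats (1.2) in that model. To our knowledge, neither (1.1) nor a separation between truncated and untruncated steps was known.

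### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\circ$ for the outer product. The operator $H_s$ keeps the $s$ entries of largest modulus, breaking ties by index, and $\mathrm{Norm}(y)=y/\|y\|$. For unit vectors, $D(u,v)=(1-\langle u,v\rangle^2)^{1/2}$. The letters $c,C$ denote positive constants that may change between occurrences. A tilde hides powers of $\log d$, and $d$ is always sufficiently large.

### 1.3 Paper Organization

Section 2 defines the model and the algorithms. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary materials.

## 2 Sparse Tensor Model and Truncated Algorithms

### 2.1 Preliminary

For $\mathcal Y\in\mathbb R^{d\times d\times d}$, let $\mathcal Y(u,v,z)=\langle\mathcal Y,u\circ v\circ z\rangle$. We call the vector $\mathcal Y(\cdot,u,v)$ the mode-1 *response* to the *inputs* $u,v$, and define responses in the other modes likewise. The sparse spectral norm $\eta(\mathcal E,n)$ is the maximum of $|\mathcal E(u,v,z)|$ over $n$-sparse unit vectors.

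### 2.2 Model

We observe $\mathcal Y=\mathcal T+\mathcal E$, where $\mathcal E$ has independent $N(0,1)$ entries. Let $\mathcal S_k$ be the set of vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Our basic model is

$$
\mathcal T=w\,a\circ b\circ c,\qquad a,b,c\in\mathcal S_k. \tag{2.1}
$$

Here $k$ is the parameter $d_0$ of Sun et al. Since the rank is one, incoherence plays no role.

### 2.3 Algorithms

A run of TTP performs the simultaneous updates

$$
u_1^{t+1}=\mathrm{Norm}\big(H_s\,\mathcal Y(\cdot,u_2^t,u_3^t)\big), \tag{2.2}
$$

and their analogues for $u_2^{t+1}$ and $u_3^{t+1}$. In the *independent start*, $u_j^0=\mathrm{Norm}(H_sg_j)$ for three independent standard Gaussian vectors. Algorithm 4 of Sun et al. draws $u_1^0,u_2^0$ in this way and computes $u_3^0$ by one update. We call that the *two-vector start*.

**Definition 2.1.** An *$s$-truncated step* chooses a mode and two $s$-sparse unit inputs, and observes $H_s$ of the response. An *$(s,Q,M)$-algorithm* sees $\mathcal Y$ only through at most $Q$ such steps and at most $M$ arbitrary linear measurements $\langle\mathcal Y,\mathcal Z\rangle$. Its choices may depend in any measurable way on earlier observations and on independent randomness.

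The class contains TTP with any order of updates and any restart schedule. The linear measurements account for initialization and model selection. For example, a full slice $\mathcal Y(\cdot,\cdot,\theta)$ costs $d^2$ of them.

## 3 Theoretical Analysis

### 3.1 Lower Bounds for All Truncated Algorithms

The first theorem allows any rank. Let $\mathcal T=\sum_{l\le K}w_l\,a_l\circ b_l\circ c_l$, with $w_l>0$ and unit factors whose entries are at most $k^{-1/2}$ in modulus. We say that $\mathcal T$ is in *random position* if it is obtained from a fixed such decomposition by applying an independent uniform signed permutation to each mode.

**Theorem 3.1. (Price of truncation)** Let $\mathcal T$ be in random position, and let $w=\sum_lw_l\ge1$. The unit vector $\widehat a$ returned by any $(s,Q,M)$-algorithm satisfies

$$
\mathbb E\langle\widehat a,a_1\rangle^2\le C\log^4d\cdot\frac{w^2}{d^2}\Big\{Q\Big(\frac1k+\frac sd\Big)+\frac Md\Big\}+\frac2d.
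$$

The proof is in Section S.1.1. An untruncated response consists of $d$ linear measurements and contributes $1$ inside the braces. A truncated response contributes only $1/k+s/d$.

**Remark 3.2.** In model (2.1), the full procedure of Sun et al. with $L$ two-vector starts and $N$ iterations has $Q\le CLN$ and $M\le CL$. Constant correlation therefore requires

$$
LN\ \ge\ \frac{c}{\log^4d}\Big(\frac{w_*}{w}\Big)^2\max\Big\{1,\frac d{ks}\Big\}^2 .
$$

**Remark 3.3.** Theorem 3.9 of Sun et al. asserts that a dimension-free number of sparse SVD initializations suffices when $\eta(\mathcal E,k+s)\lesssim w_{\min}\sqrt{\log K/s}$. Take $K=2$, flat factors with disjoint supports, $s=k=\lfloor d^{1/3}\rfloor$, and $w_1=w_2=Ck\sqrt{\log d}$. After dividing $\mathcal Y$ by $w_1$, their hypotheses hold with high probability by Lemma S.3.1. Each initialization reads one slice. For $N\le d$, Theorem 3.1 shows that $L\ge cd/(k^2\log^5d)$ is necessary. Their global theorem thus cannot hold as stated, and no other choice of slices repairs it.

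One may hope to do better by inspecting the whole response and replacing $H_s$ with another sparsifying rule. The next theorem covers every such rule.

**Theorem 3.4. (Arbitrary sparse iterates)** Let (2.1) be in random position, with $k\le s$ and $w\ge1$. Suppose an adaptive algorithm observes $Q\ge1$ *entire* responses to $s$-sparse inputs and returns an $s$-sparse unit vector $\widehat a$. If

$$
\rho:=\log^4d\cdot\frac{w^2Q}{d^2}\Big(\frac1k+\frac{Qs}d\Big)\longrightarrow0,
$$

then $\mathbb E\langle\widehat a,a\rangle^2\to0$.

The proof is in Section S.1.2. In particular, when $ks\ge d$, no method with $s$-sparse iterates and $d^{o(1)}$ steps works at $w\le d^{-\epsilon}w_*$.

### 3.2 Sharp Threshold for Random Initialization

For TTP itself, restarts compensate for a weak signal far more slowly than Theorem 3.1 would allow.

**Theorem 3.5. (Threshold of TTP)** Fix $\epsilon\in(0,1/2)$, and let $d^\epsilon\le k\le s\le d^{1-\epsilon}$. For any fixed signal (2.1), run (2.2) from $L$ independent starts.

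(a) Suppose $w\le d^{-\epsilon}w_*$ and $L\le\exp(d^{\epsilon/20})$. With probability at least $1-\exp(-d^{\epsilon/20})$, every run satisfies

$$
\max\big\{|\langle u_1^t,a\rangle|,|\langle u_2^t,b\rangle|,|\langle u_3^t,c\rangle|\big\}\le d^{-\epsilon/2}\qquad\text{for all }t\le d^{\epsilon/20}.
$$

(b) Suppose $s=k$, $w\ge d^\epsilon w_*$ and $L\ge(1+d/s^2)^3\log d$. With probability $1-o(1)$, some run satisfies

$$
\max\big\{D(u_1^t,a),D(u_2^t,b),D(u_3^t,c)\big\}\le C\sqrt{s\log d}\,/w\qquad\text{for all }t\ge C/\epsilon.
$$

The proof is in Section S.1.3. Since $w_*\ge\min\{k^{5/2},d\}$, no truncation level in this range comes close to the polynomial-time threshold. For $s=k\ge\sqrt d$, part (b) uses only $O(\log d)$ steps. It shows that the signal level in Theorems 3.1 and 3.4 is sharp for algorithms with $d^{o(1)}$ steps.

### 3.3 Matching Upper Bounds

**Proposition 3.6.** Consider (2.1) with $d^\epsilon\le k\le d^{1-\epsilon}$.

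(a) Let $1\le n\le s=k\le\sqrt d$ and $w\ge Cnk^{3/2}\sqrt{\log d}$. Use the two-vector start, but truncate the two Gaussian vectors to $n$ entries. With probability $1-o(1)$ over $\mathcal E$, each run has probability at least $c(nk/d)^2$ of reaching error $C\sqrt{k\log d}/w$ in two iterations.

(b) If $w\ge200\sqrt{kd}$, then $O((1+d^2/w^2)\log d)$ untruncated responses to unrestricted inputs suffice to find $\widehat a$ with $|\langle\widehat a,a\rangle|\ge0.9$, with probability at least $0.9$.

Taking $n$ as large as allowed in (a) gives $\widetilde O(kd^2/w^2)$ truncated steps. This matches Theorem 3.1 throughout $k^{3/2}\lesssim w\lesssim k^{5/2}$, up to logarithms. The case $n=s$ is exactly Algorithm 4 of Sun et al. By (b), for $\sqrt{kd}\lesssim w\le d$, truncation multiplies the necessary number of steps by at least $\min\{k,d/s\}$, again up to logarithms.

## 4 Discussion

Truncation lowers the error once a component has been found, but it makes the component harder to find. Proposition 3.6 suggests two remedies: start from vectors much sparser than the signal, or delay truncation until the iterate is correlated with it.

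The results have the following limits.

- They count steps, and a step with sparse inputs needs fewer arithmetic operations than a dense one.
- They concern factors with no large entries.
- The threshold (1.1) is proved sharp only for $s=k$, and Theorem 3.5(a) covers a small polynomial number of iterations per run.
- Theorem 3.5 concerns the independent start. For the two-vector start, we prove the polynomial lower bound of Remark 3.2 and match it when $s=k\le\sqrt d$. A superpolynomial bound for that start remains open.

# Supplementary Materials

Section S.1 proves the main results, Section S.2 proves the three lemmas stated along the way, and Section S.3 collects standard facts.

## S.1 Proof of Main Results

### S.1.1 Proof of Theorem 3.1

We fix the internal randomness of the algorithm. We may assume $Q\le d^3$ and $w\le d^{3/2}$, since otherwise the claim is trivial.

Each factor has second moment matrix $I/d$, and the modes are independent. By Minkowski's inequality, for any fixed tensor $\mathcal Z$ and unit vectors $u,v$,

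$$
\mathbb E\langle\mathcal T,\mathcal Z\rangle^2\le\frac{w^2\|\mathcal Z\|^2}{d^3},\qquad
\mathbb E\|\mathcal T(\cdot,u,v)\|_\infty^2\le\frac{w^2}{kd^2}. \tag{S.1}
$$

The second bound holds in each mode.

**Step 1: Smoothing the truncation.** Put $r=120s\log d$. If $r\ge d/4$, replace every truncated step by $d\le4r$ linear measurements. The argument below then applies with no withheld entries and with $\mathcal B=\emptyset$.

Otherwise, define $\tau$ by $\mathbb P(|N(0,1)|\ge\tau)=r/d$. Then $1\le\tau\le\sqrt{2\log d}$. Set

$$
\psi(y)=10\log d\cdot\frac{\cosh(\tau y)}{\cosh(\tau^2)}.
$$

**Lemma S.1.1.** Let $y$ range over all responses to $s$-sparse unit inputs, in all modes.

(a) For fixed $\mathcal T$ with $\|\mathcal T\|\le d^{3/2}$, with probability at least $1-d^{-2}$ every $y$ has at least $s$ entries of modulus at least $\tau-1/d$.

(b) If $\mathcal T=0$, then $\mathbb E\sup_y\sum_i\min\{1,\psi(y_i)\}\le Cs\log^3d$.

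Consider the following experiment. At a step with response $y$, each entry is independently *withheld* with probability $e^{-\psi(y_i)}$ and *disclosed* otherwise. The algorithm receives $H_s$ of the vector in which the withheld entries are set to zero.

An entry of modulus at least $\tau-1/d$ is withheld with probability at most $d^{-6}$. There are at most $d^4$ entries in all. By Lemma S.1.1(a), the algorithm receives exactly its original answers, except with probability $2d^{-2}\le1/d$. It therefore suffices to analyze this experiment.

Let the transcript $\pi$ record all disclosed values, all linear measurements, and which entries were withheld. A response entry has the form $\langle q,\mathcal Y\rangle$ for a unit tensor $q$, such as $e_i\circ u\circ v$. Let $\mathcal W$ be the list of the withheld $q$. Let $V$ be the span of the disclosed $q$ and the measurement tensors, and let $P$ be the orthogonal projection onto $V$. These are functions of $\pi$.

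Write $\mathbb E_0$ for expectation when the data are pure noise and $\mathcal T$ is drawn independently of them. Both $1-e^{-\psi}$ and $\psi e^{-\psi}$ are at most $\min\{1,\psi\}$. Hence Lemma S.1.1(b) gives

$$
\mathbb E_0\dim V\le M+CQs\log^3d,\qquad
\mathbb E_0\sum_{q\in\mathcal W}\psi(\langle q,\mathcal Y\rangle)\le CQs\log^3d. \tag{S.2}
$$

**Step 2: The likelihood ratio.** Put $\Psi(\mathcal Z)=\sum_{q\in\mathcal W}\psi(\langle q,\mathcal Z\rangle)$. Under pure noise and given $\pi$, the projection $P\mathcal Y$ is known. The remainder $z=\mathcal Y-P\mathcal Y$ has density on $V^\perp$ proportional to

$$
\exp\{-\|z\|^2/2-\Psi(P\mathcal Y+z)\}.
$$

This follows from Bayes' rule, one entry at a time. Withholding multiplies the density by $e^{-\psi}$. Disclosing conditions on a linear functional, and its probability depends only on the disclosed value.

For fixed $\mathcal T$, the likelihood ratio of the transcript is $L_{\mathcal T}=\mathbb E_0[e^{\langle\mathcal Y,\mathcal T\rangle-\|\mathcal T\|^2/2}\mid\pi]$. Write $\mathcal T^\perp=\mathcal T-P\mathcal T$. Translating $z$ by $\mathcal T^\perp$ yields

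$$
L_{\mathcal T}=e^{\langle P\mathcal Y,\mathcal T\rangle-\|P\mathcal T\|^2/2}\;
\mathbb E_0\big[e^{\Psi(\mathcal Y)-\Psi(\mathcal Y+\mathcal T^\perp)}\,\big|\,\pi\big]. \tag{S.3}
$$

The function $\psi$ satisfies

$$
\tfrac12\{\psi(y+\delta)+\psi(y-\delta)\}-\psi(y)=\psi(y)(\cosh\tau\delta-1).
$$

Apply Jensen's inequality in (S.3), for both $\mathcal T$ and $-\mathcal T$. The terms of first order cancel, and we obtain

$$
\frac{L_{\mathcal T}+L_{-\mathcal T}}2\ge\sqrt{L_{\mathcal T}L_{-\mathcal T}}\ge e^{-\Gamma},\qquad
\Gamma=\frac{\|P\mathcal T\|^2}2+\sum_{q\in\mathcal W}\bar\psi_q\big(\cosh(\tau\langle q,\mathcal T^\perp\rangle)-1\big),
$$

where $\bar\psi_q=\mathbb E_0[\psi(\langle q,\mathcal Y\rangle)\mid\pi]$.

Let $f=\langle\widehat a,a_1\rangle^2\in[0,1]$. Negating the second mode preserves the prior and $f$, and sends $\mathcal T$ to $-\mathcal T$. Therefore

$$
\mathbb E(1-f)=\mathbb E_0\Big[(1-f)\frac{L_{\mathcal T}+L_{-\mathcal T}}2\Big]\ge1-\mathbb E_0f-\mathbb E_0\min\{1,\Gamma\}.
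$$

Since $\mathbb E_0f=1/d$, we get $\mathbb Ef\le1/d+\mathbb E_0\min\{1,\Gamma\}$.

**Step 3: Bounding $\Gamma$.** Let $\mathcal B$ be the event that $\tau\|P\mathcal T\|>1/2$, or that at some step the contraction of $\mathcal T$ with the inputs has an entry of modulus above $1/(2\tau)$. Under $\mathbb E_0$, the tensor $\mathcal T$ is independent of $\pi$. By (S.1) and Markov's inequality,

$$
\mathbb P_0(\mathcal B)\le4\tau^2w^2\Big(\frac{\mathbb E_0\dim V}{d^3}+\frac Q{kd^2}\Big).
$$

Outside $\mathcal B$, every $q\in\mathcal W$ has $\tau|\langle q,\mathcal T^\perp\rangle|\le1$. We use $\cosh x-1\le x^2$ for $|x|\le1$, and apply (S.1) to $\mathcal Z=q-Pq$. This gives

$$
\mathbb E_0[\Gamma\,\mathbb 1_{\mathcal B^c}]\le\frac{w^2}{d^3}\Big(\frac{\mathbb E_0\dim V}2+\tau^2\,\mathbb E_0\sum_{q\in\mathcal W}\bar\psi_q\Big).
$$

Substituting (S.2) and $\tau^2\le2\log d$ proves the theorem. ■

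### S.1.2 Proof of Theorem 3.4

If $Qs>d/6$, apply Theorem 3.1 with no truncated steps and $M=Qd\le6Q^2s$. Assume from now on that $Qs\le d/6$, and keep the notation $\mathbb E_0$.

**Step 1: Factoring the likelihood ratio.** Let $R_j$ be the union of the supports of all inputs placed in position $j$. Add the support of $\widehat a$ to $R_1$. Then $|R_j|\le2Qs$. Let $U$ be the span of the matrices $u\circ v$ used for mode-1 responses.

The measured subspace is a sum $V_0\oplus V_1\oplus V_2\oplus V_3$. Here $V_1=\mathbb R^{R_1^c}\otimes U$, and $V_2,V_3$ are analogous. The space $V_0$ is spanned by the remaining measurements, so it is supported on $R_1\times R_2\times R_3$ and has dimension at most $2Q^2s$. The four spaces have disjoint supports and are thus orthogonal. By (S.3) with $\Psi=0$, the likelihood ratio is a product of four factors.

Condition on the transcript and on the restrictions $a_{R_1},b_{R_2},c_{R_3}$. These determine $f=\langle\widehat a,a\rangle^2$ and the factor of $V_0$. They also determine the projection $W$ of $b\circ c$ onto $U$. Set

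$$
\omega=\frac{w^2\|W\|^2}k,\qquad Z_i=\frac w{\sqrt k}\langle\mathcal Y_{i,:,:},W\rangle,\qquad \ell_i=e^{-\omega/2}\cosh Z_i .
$$

The remaining nonzero entries of $a,b,c$ have uniform locations and signs, independently across modes. Averaging over them turns the factor of $V_1$ into

$$
A_1=\mathbb E_I\prod_{i\in I}\ell_i,
$$

where $I$ is a uniform subset of $R_1^c$ of a given size at most $k$. Define $A_2,A_3$ likewise.

Negating $b$ preserves $f$ and each $A_j$. Averaging over this sign, as in Section S.1.1, gives

$$
\mathbb E(1-f)\ge\mathbb E_0\big[(1-f)\,e^{-\|P_{V_0}\mathcal T\|^2/2}A_1A_2A_3\big].
$$

We have $\mathbb E_0f=1/d$ and $\mathbb E_0\|P_{V_0}\mathcal T\|^2\le2w^2Q^2s/d^3\to0$. It remains to show that $A_j\ge1-o(1)$ with $\mathbb P_0$-probability $1-o(1)$. We treat $j=1$.

**Step 2: The unused coordinates.** Since $\dim U\le Q$, we have $\mathbb E_0\omega\le w^2Q/(kd^2)$. Put $\omega_*=\rho^{-1/2}w^2Q/(kd^2)$. Then $\mathbb P_0(\omega>\omega_*)\le\sqrt\rho$, and $\omega_*\log^4d\le\sqrt\rho$.

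Fix $b,c$, and orthonormalize the matrices $u\circ v$ in order of appearance to obtain $W_1,W_2,\ldots$. Suppose that index $i$ has not occurred in any first-position input when $W_r$ appears. Then $e_i\circ W_r$ is orthogonal to all earlier measurements. For such $i$, the variables $\langle\mathcal Y_{i,:,:},W_r\rangle$ are independent standard normals given the past. For the other $i$, replace them by independent auxiliary normals. This does not change $Z_i$ for $i\notin R_1$.

Now $Z\in\mathbb R^d$ is a sum of fresh standard Gaussian vectors with predictable coefficients, whose squares sum to $\omega$. Stop the sum just before its variance would exceed $\omega_*$. Add one last independent increment to make the variance exactly $\omega_*$. The result $Z^*$ has law $N(0,\omega_*I)$, as is seen from its characteristic function.

The stopped $Z_i$ and $\ell_i$ are conditional expectations of $Z_i^*$ and $e^{-\omega_*/2}\cosh Z_i^*$. By Jensen's inequality, they satisfy

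$$
\mathbb E_0\max_iZ_i^2\le C\omega_*\log d,\qquad
\mathbb E_0\Big(\sum_i(\ell_i-1)\Big)^2\le d(\cosh\omega_*-1)\le d\omega_*^2.
$$

Thus, with probability $1-o(1)$, no stopping occurs and

$$
\max_i|\ell_i-1|\le\omega_*\log^2d,\qquad\Big|\sum_i(\ell_i-1)\Big|\le\sqrt d\,\omega_*\log d.
$$

On this event, the average of $\ell_i$ outside any set of size at most $3Qs\le d/2$ is at least $1-\delta$, where $\delta=C(\sqrt d+Qs)\,\omega_*\log^2d/d$. Drawing the elements of $I$ one at a time gives $A_1\ge(1-\delta)^k\ge1-k\delta$. Since $k\le s$, we have $d^{-1/2}\le1/k+s/d$. Hence $k\delta\le C\sqrt\rho\to0$. ■

### S.1.3 Proof of Theorem 3.5

Write $(x_1,x_2,x_3)=(a,b,c)$, $\sigma_j=\sqrt k\,x_j$ and $m_j^t=\langle u_j^t,x_j\rangle$. Put $\mu_1^t=wm_2^tm_3^t/\sqrt k$, and define $\mu_2^t,\mu_3^t$ by symmetry. The signal in the mode-$j$ response is $\mu_j^t\sigma_j$. Let

$$
\alpha(n)=\max\{(ns)^{-1/2},d^{-1/2}\},\qquad\mu_*=\min\{1,\sqrt{d/(ks)}\}.
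$$

Direct calculation gives

$$
\frac{w_*\alpha(k)^2}{\sqrt k}=\mu_*,\qquad
\frac{\sqrt{ks}}d\,\mu_*\le\alpha(k)\le d^{-\epsilon},\qquad
\alpha(s)\le d^{-\epsilon}\mu_*. \tag{S.4}
$$

Let $\Lambda$ satisfy $\log^2d\le\Lambda\le d^{\epsilon/16}$. We call an event *negligible* if its probability is at most $d^Ce^{-\Lambda}$.

**Step 1: One iteration.** The first lemma describes truncation of a vector with fresh noise.

**Lemma S.1.2.** Let $h$ be fixed, $g\sim N(0,I_d)$ and $u=\mathrm{Norm}(H_s(h+g))$. Each statement below holds outside a negligible event.

(a) Suppose $\|h\|_\infty\le1/\Lambda$. Then $\|u\|_\infty\le\Lambda/\sqrt s$. Moreover, for a fixed $n$-sparse $z$ with $\|z\|_\infty\le B/\sqrt n$,

$$
|\langle z,u\rangle|\le B\Lambda^4\Big(\alpha(n)+\frac{\sqrt{ns}}d\|h\|_\infty\Big).
$$

(b) Suppose $h=\mu\sqrt s\,x+e$, where $x\in\mathcal S_s$, $|\mu|\le\Lambda$ and $\|e\|_\infty\le\min\{|\mu|/2,1/\Lambda\}$. If $\mu':=\min\{|\mu|,1\}\ge\Lambda^2\sqrt d/s$, then

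$$
|\langle x,u\rangle|\ge\Lambda^{-2}(s/d)\mu'.
$$

For $\Lambda^{-2}\mu_*\le\theta\le\Lambda^{-2}$, call a run *$\theta$-regular at time $t$* if, in every mode,

$$
\|u_j^r\|_\infty\le\Lambda/\sqrt s\quad(r\le t),\qquad
|\langle u_j^r,u_j^{r'}\rangle|\le\Lambda^{-8}\theta\quad(r<r'\le t).
$$

Regularity at one level implies regularity at each larger level. The second lemma shows that a regular run sees almost fresh noise.

**Lemma S.1.3.** Suppose a run is $\theta$-regular at time $t\le\Lambda-1$. Then its mode-$j$ response is a positive multiple of $\gamma\mu_j^t\sigma_j+e+g$. Here $1\le\gamma\le2$, and $g\sim N(0,I_d)$ conditionally on $\gamma$, $e$ and the iterates up to time $t$. Outside a negligible event, $\|e\|_\infty\le\theta/\Lambda$.

Suppose in addition that $\max_j|\mu_j^t|\le\theta$. Then Lemma S.1.2(a) applies conditionally, with $\|h\|_\infty\le3\theta$. Taking $z=u_j^r$ and using (S.4),

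$$
|\langle u_j^r,u_j^{t+1}\rangle|\le\Lambda^5\big(\alpha(s)+3\theta s/d\big)\le\Lambda^5(\Lambda^2+3)d^{-\epsilon}\theta\le\Lambda^{-8}\theta.
$$

Taking also $z=x_j$, we conclude that outside a negligible event

$$
\text{the run is $\theta$-regular at time }t+1,\qquad
|m_j^{t+1}|\le\Lambda^4\Big(\alpha(k)+3\theta\frac{\sqrt{ks}}d\Big). \tag{S.5}
$$

**Step 2: Proof of (a).** Take $\Lambda=d^{\epsilon/16}$ and $\theta=\Lambda^{-2}\mu_*$. We show by induction that the run is $\theta$-regular and that $|m_j^t|\le2\Lambda^4\alpha(k)$ for all $j$.

At time zero this is Lemma S.1.2(a) with $h=0$. If it holds at time $t$, then (S.4) gives

$$
|\mu_j^t|\le4\Lambda^8(w/w_*)\mu_*\le\theta.
$$

So (S.5) applies, and together with (S.4) it proves the claim at time $t+1$. Finally, $2\Lambda^4\alpha(k)\le d^{-\epsilon/2}$. A union bound over times and runs gives failure probability at most $Ld^Ce^{-\Lambda}$, which proves (a).

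**Step 3: Proof of (b).** Now $s=k$, and we take $\Lambda=\log^2d$. Call a start *good* if, for all $j$,

$$
\|u_j^0\|_\infty\le\Lambda/\sqrt s,\qquad\Lambda^{-2}\alpha(s)\le|m_j^0|\le\Lambda^4\alpha(s).
$$

The upper bounds fail with negligible probability. For the lower bound, let $\nu$ be the number of common support points of $u_j^0$ and $x_j$. By Lemma S.3.3, $\nu\ge\max\{1,s^2/(2d)\}$ with probability at least $c\min\{1,s^2/d\}$. Outside a negligible event, the retained entries of $g_j$ have modulus between $1$ and $\Lambda$; see Section S.2.2.

Given the moduli, the signs are independent and uniform. The Paley–Zygmund inequality then gives $|\langle\sigma_j,H_sg_j\rangle|\ge\sqrt\nu/2$ with probability at least $3/16$. In that case $|m_j^0|\ge\sqrt\nu/(2\Lambda s)\ge\Lambda^{-2}\alpha(s)$. Hence one of the $L$ starts is good with probability $1-o(1)$. We condition on the first good start, which is independent of $\mathcal E$.

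Let $\underline\mu_t$ and $\overline\mu_t$ be the minimum and maximum of $|\mu_j^t|$ over $j$. By Lemmas S.3.1 and S.3.2, it suffices to reach $\underline\mu_t\ge\Lambda$ within $C/\epsilon$ iterations. Initially,

$$
\underline\mu_0\ge d^\epsilon\Lambda^{-4}\mu_*,\qquad\overline\mu_0/\underline\mu_0\le\Lambda^{12}.
$$

If $\mu_*\ge d^{-\epsilon/2}$, we are done. Otherwise $\mu_*=\sqrt d/s$. We maintain three properties:

1. $\underline\mu_t\ge d^{\epsilon/2}\mu_*$;
2. $\overline\mu_t/\underline\mu_t\le\Lambda^{C_t}$, where $C_t$ depends only on $t$;
3. the run is regular at time $t$ at some level $\theta_t\le\underline\mu_t$.

They hold at time zero with $\theta_0=\Lambda^{-2}\mu_*$. Given them, Lemmas S.1.3 and S.1.2(b) yield

$$
|m_j^{t+1}|\ge\Lambda^{-2}(s/d)\min\{\underline\mu_t,1\}.
$$

If $|\mu_j^t|>\Lambda/2$, the same bound follows from Lemma S.3.2 instead. Since $w_*s^{3/2}/d^2=1/\mu_*$, we obtain

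$$
\underline\mu_{t+1}\ge d^\epsilon\Lambda^{-4}\min\{\underline\mu_t,1\}^2/\mu_*. \tag{S.6}
$$

Suppose $\overline\mu_t\le\Lambda^{-2}$. Then (S.6) gives $\underline\mu_{t+1}\ge d^\epsilon\underline\mu_t\ge\overline\mu_t$. Applying (S.5) with $\theta_{t+1}=\overline\mu_t$ gives regularity at time $t+1$, and also $|m_j^{t+1}|\le4\Lambda^4(s/d)\overline\mu_t$. Therefore

$$
\overline\mu_{t+1}/\underline\mu_{t+1}\le16\Lambda^{12}(\overline\mu_t/\underline\mu_t)^2,
$$

and all three properties persist.

Since $\mu_*\ge d^{-1/2}$, we reach $\overline\mu_t>\Lambda^{-2}$ within $1/\epsilon+1$ iterations. At that time $\underline\mu_t\ge\Lambda^{-2-C_t}$, so (S.6) gives $\underline\mu_{t+1}\ge\Lambda$. ■

### S.1.4 Proof of Proposition 3.6

(a) With probability $1-o(1)$, the $n\le\sqrt d$ largest moduli of a standard Gaussian vector lie between $\frac12\sqrt{\log d}$ and $2\sqrt{\log d}$. These values are independent of their locations. By Lemma S.3.3, with probability at least $c(nk/d)^2$ both starting vectors have this property and meet the true support in exactly one point. Then $|m_1^0|,|m_2^0|\ge1/(4\sqrt{nk})$.

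Work on the event $\eta(\mathcal E,2k)\le\eta:=C_0\sqrt{2k\log d}$ of Lemma S.3.1. For $C$ large, $w|m_1^0m_2^0|\ge6\eta$. Lemma S.3.2 gives $|m_3^0|\ge\sqrt3/2$. All three products $w|m_i^0m_j^0|$, $i\neq j$, are now at least $4\eta$, and the same lemma finishes the proof.

(b) Let $n=\lfloor\min\{d/k,\ w^2/(200^2kd)\}\rfloor$. In one trial, draw $\theta$ uniformly from $\mathcal S_n$ and consider the slice

$$
A=\mathcal Y(\cdot,\cdot,\theta)=w\langle c,\theta\rangle\,ab^\top+G.
$$

Run $C\log d$ matrix power iterations from a uniform random vector. Each matrix-vector product is one response. Accept the resulting unit vectors $u,v$ if $u^\top Av\ge100\sqrt d$.

The matrix $G$ is standard Gaussian. With probability $1-o(1)$, in all of $O(d)$ trials its operator norm is at most $3\sqrt d$, and the starting vector has correlation at least $d^{-3}$ with the top right singular vector of $A$. The second singular value of $A$ is then at most $3\sqrt d$. Whenever the first is at least $100\sqrt d$, the iteration converges to the top singular pair, and the singular vector equation gives $D(u,a)\le0.03+o(1)$. So every accepted trial succeeds.

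By Lemma S.3.3, with probability at least $c\min\{1,w^2/d^2\}$ the supports of $\theta$ and the third factor meet in exactly one point. The spike in $A$ then has size $w/\sqrt{nk}\ge200\sqrt d$, and the trial is accepted. Thus $O(1+d^2/w^2)$ trials suffice. ■

## S.2 Proofs of Lemmas S.1.1–S.1.3

We repeatedly use that $|h+N(0,1)|$ stochastically dominates $|N(0,1)|$ for every real $h$.

### S.2.1 Proof of Lemma S.1.1

The $s$-sparse unit vectors have a $d^{-4}$-net of size at most $d^{6s}$. Except with probability $e^{-d^3/2}$, we have $\|\mathcal Y\|\le3d^{3/2}$. Moving both inputs to the net then changes each response entry by at most $1/d$.

For fixed inputs, the entries are independent normals of variance one. By Chernoff's bound, fewer than $r/2$ of them have modulus at least $\tau$ with probability at most $e^{-r/8}=d^{-15s}$. A union bound over the $3d^{12s}$ choices of mode and inputs proves (a).

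For (b), let $g\sim N(0,1)$. For $\tau\ge1$, the Gaussian tail satisfies $e^{-\tau^2/2}\le C\tau\,\mathbb P(|g|\ge\tau)$. Hence

$$
d\,\mathbb E\psi(g)\le20d\log d\cdot e^{-\tau^2/2}\le C\tau r\log d\le m:=Cs\log^3d.
$$

For fixed inputs, $\sum_i\min\{1,\psi(y_i)\}$ exceeds $2m$ with probability at most $e^{-m/3}$. Take a union bound over the net. Moving to the net changes each term by a factor at most $e^{\tau/d}\le2$. So the supremum is at most $4m$ except with probability $d^{-2}$, and it never exceeds $d$. ■

### S.2.2 Proof of Lemma S.1.2

Let $y=h+g$, and let $S$ be the selected set. Define $\tau_1\ge1$ by $\mathbb P(|g_1|\ge\tau_1)=2s/d$. Outside a negligible event, $\|g\|_\infty\le\Lambda/2$ and at least $s$ entries of $y$ have modulus at least $\tau_1$. In particular, $|y_i|\ge\tau_1$ on $S$ and $\|H_sy\|\ge\sqrt s$.

The set $S$ depends only on the moduli of $y$. Given the moduli, the signs are independent, and

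$$
\mathbb E\big[y_i\,\big|\,|y|\big]=|y_i|\tanh(h_i|y_i|). \tag{S.7}
$$

We also use that lowering a threshold $t\le\sqrt{2\log d}$ by $1/\Lambda$ at most doubles the Gaussian tail. This holds because the hazard rate up to $t$ is at most $t+1$.

(a) Here $\|y\|_\infty\le\Lambda$, which gives the bound on $\|u\|_\infty$. Each entry has modulus at least $\tau_1$ with probability at most $4s/d$. Outside a negligible event, Chernoff's bound gives

$$
\nu:=|S\cap\mathrm{supp}(z)|\le C\Lambda(1+ns/d).
$$

By (S.7) and Hoeffding's inequality, outside a further negligible event,

$$
|\langle z,H_sy\rangle|\le\frac B{\sqrt n}\Big(\nu\Lambda^2\|h\|_\infty+\Lambda\sqrt{2\Lambda\nu}\Big).
$$

Divide by $\sqrt s$ and substitute the bound on $\nu$.

(b) Assume $\mu>0$, and put $\nu=|S\cap\mathrm{supp}(x)|$. Define $\tau_2$ by $\mathbb P(|g_1|\ge\tau_2)=s/(8d)$. The hypothesis implies $s^2/d\ge\Lambda^4$. Outside a negligible event, at most $s/2$ entries off the support of $x$ have modulus at least $\tau_2$, and at least $s^2/(16d)$ entries on it do.

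If all entries of modulus at least $\tau_2$ are selected, then $\nu\ge s^2/(16d)$. Otherwise every selected entry has modulus at least $\tau_2$, so $\nu\ge s/2$. In both cases $\nu\ge s^2/(16d)$.

By (S.7), the conditional mean of $\sqrt s\langle x,H_sy\rangle$ is at least $\nu\tanh(\mu/2)\ge\nu\mu'/4$. Since $\|y\|_\infty\le2\Lambda$, the deviation is at most $2\Lambda\sqrt{2\Lambda\nu}$ outside a negligible event. This is at most $\nu\mu'/8$, because $\sqrt\nu\,\mu'\ge\Lambda^2/4$. Finally $\|H_sy\|\le2\Lambda\sqrt s$, so

$$
\langle x,u\rangle\ge\frac{\nu\mu'}{16\Lambda s}\ge\Lambda^{-2}\frac sd\mu'.\qquad\blacksquare
$$

### S.2.3 Proof of Lemma S.1.3

**Stage 1: Conditioning.** Let $U_j^t$ be the span of $u_j^0,\ldots,u_j^{t-1}$, and put

$$
V^t=\mathbb R^d\otimes U_2^t\otimes U_3^t+U_1^t\otimes\mathbb R^d\otimes U_3^t+U_1^t\otimes U_2^t\otimes\mathbb R^d.
$$

Let $\mathcal F_t$ be generated by the start and the projections of $\mathcal E$ onto $V^1,\ldots,V^t$. The iterates up to time $t$, and hence $V^{t+1}$, are $\mathcal F_t$-measurable. By induction, given $\mathcal F_t$, the projection of $\mathcal E$ onto $(V^t)^\perp$ is standard Gaussian on that space. An outer product lies in $(V^t)^\perp$ whenever two of its factors are orthogonal to their respective spaces $U_j^t$.

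Let $q_j^0,\ldots,q_j^t$ be the Gram–Schmidt orthonormalization of the mode-$j$ iterates. By regularity, the Gram matrix of these iterates has eigenvalues in $[1/2,3/2]$. Therefore every unit vector $q$ in their span is $\Lambda s$-sparse and satisfies

$$
\|q\|_\infty\le\sqrt{2\Lambda}\cdot\Lambda/\sqrt s\le\Lambda^2/\sqrt s.
$$

**Stage 2: Entrywise bounds.** We claim that, outside a negligible event,

$$
\|\mathcal E(\cdot,q_2^r,q_3^l)\|_\infty\le\Lambda^3\qquad(r,l\le t). \tag{S.8}
$$

Let $n=\max\{r,l\}$, and split this vector along $U_1^n$ and its complement. Given $\mathcal F_n$, the part in the complement is a projected standard Gaussian vector. Its entries are at most $\Lambda$ outside a negligible event.

The part in $U_1^n$, if nonzero, equals $\mathcal E(q,q_2^r,q_3^l)\,q$ for some unit $q\in U_1^n$. By Lemma S.3.1, its entries are at most

$$
C_0\sqrt{\Lambda s\log d}\cdot\Lambda^2/\sqrt s\le C_0\Lambda^{11/4}.
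$$

This proves (S.8).

**Stage 3: The response.** We treat mode 1. Expand

$$
u_2^t\circ u_3^t=\kappa\,q_2^t\circ q_3^t+\sum_{(r,l)\ne(t,t)}\beta_{rl}\,q_2^r\circ q_3^l .
$$

The projection of $u_j^t$ onto $U_j^t$ has squared norm at most $2\Lambda^{-15}\theta^2$. Hence $\sum\beta_{rl}^2=1-\kappa^2\le4\Lambda^{-15}\theta^2$. There are at most $\Lambda^2$ terms, so $\sum|\beta_{rl}|\le\Lambda^{-6}\theta$. Also $1/2\le\kappa\le1$. Set

$$
\gamma=1/\kappa,\qquad g=\mathcal E(\cdot,q_2^t,q_3^t),\qquad e=\gamma\sum_{(r,l)\ne(t,t)}\beta_{rl}\,\mathcal E(\cdot,q_2^r,q_3^l).
$$

The response equals $\kappa(\gamma\mu_1^t\sigma_1+e+g)$, and (S.8) gives $\|e\|_\infty\le\theta/\Lambda$. The space $\mathbb R^d\otimes q_2^t\otimes q_3^t$ is orthogonal to $V^t$ and to each $\mathbb R^d\otimes q_2^r\otimes q_3^l$ with $(r,l)\neq(t,t)$. So $g$ is standard Gaussian given $\mathcal F_t$ and $e$. ■

## S.3 Auxiliary Lemmas

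**Lemma S.3.1.** For an absolute constant $C_0$ and $1\le n\le d$, we have $\eta(\mathcal E,n)\le C_0\sqrt{n\log d}$ with probability at least $1-e^{-n}$.

**Proof:** For each triple of supports, take $1/6$-nets of the three spheres, each of size at most $13^n$. The maximum over the nets is at least half the supremum. Apply a Gaussian tail bound to the at most $(13d)^{3n}$ triples of net points. ■

The next lemma is the standard hard-thresholding argument. It is a rank-one form of the local analysis of Sun et al.

**Lemma S.3.2.** In model (2.1), let $s=k$, $\eta(\mathcal E,2s)\le\eta$ and $w\ge6\eta$. For $s$-sparse unit inputs $u,v$ with $\beta=w\langle u,b\rangle\langle v,c\rangle\ne0$, the update $u'$ in (2.2) satisfies $D(u',a)\le2\eta/|\beta|$. If $|\beta|\ge4\eta$ in all three modes at time $t$, then all errors are at most $3\eta/w$ from time $t+2$ on.

**Proof:** Let $y$ be the response, and let $J$ be the union of the supports of $a$ and $H_sy$. Then $\|y_J-\beta a\|\le\eta$. Since $H_sy$ is a best $s$-sparse approximation of $y_J$, we get $\|H_sy-\beta a\|\le2\eta$. This gives the first claim.

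If $|\beta|\ge4\eta$ in all modes, the next errors are at most $1/2$. The next values of $|\beta|$ are then at least $3w/4\ge4\eta$. The second claim follows by induction. ■

**Lemma S.3.3.** Let $\nu$ be the size of the intersection of a fixed $k$-subset of $[d]$ with a uniform $n$-subset, and put $\lambda=nk/d$. Then $\mathbb P(\nu>\lambda/2)\ge\lambda/(4+4\lambda)$. If $\lambda\le1$ and $n,k=o(d)$, then $\mathbb P(\nu=1)\ge c\lambda$.

**Proof:** We have $\mathbb E\nu=\lambda$ and $\mathbb E\nu^2\le\lambda+\lambda^2$, so the first claim is the Paley–Zygmund inequality. For the second, direct counting gives $\mathbb P(\nu=1)\ge\lambda(1-k/(d-n))^{n-1}$. ■
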